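\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dD}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}{\wh{\theta}_{n}}
\newcommand{\e}{\wh{\veps}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\app}[3]{\section*{Appendix #1}
\begin{center}{\small #3}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{#2}\setcounter{equation}{0}\setcounter{lem}{0}}
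\newcommand{\sub}[1]{\medskip\begin{center}{\bf #1}\end{center}}

\begin{document}

\title[Recovering an autoregression from its residuals]
{On the recovery of a stable autoregressive sample from its least squares residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether a stable autoregressive sample of order $p$, driven by a first-order autoregressive noise, can be rebuilt from its least squares residuals when the fitted coefficients are withheld. The samples with given residuals correspond to the real monic divisors of degree $p$ of the residual autocovariance polynomial. We prove that the right one can be found with probability tending to one if and only if the serial correlation is of larger order than $n^{-1/2}$ or the innovations have infinite Fisher information. In the remaining cases, we express the limit of the best probability of recovery through the zeros of a Gaussian power series. This limit lies strictly between $0$ and $1$, depends on the innovations only through their Fisher information, and is smallest when they are Gaussian. In particular, under the null hypothesis, the \textit{h-test} of Durbin can be asymptotically reproduced from the residuals alone exactly when the Fisher information is infinite.
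\end{abstract}

\maketitle

\section{INTRODUCTION}

In a regression with fixed design, the least squares residuals do not depend on the regression coefficients. This is what allowed Durbin and Watson \cite{DW} to calibrate their statistic. The property is lost when lagged values serve as regressors, and the original test then becomes misleading, as Nerlove and Wallis \cite{NW} pointed out. The \textit{h-test} of Durbin \cite{Durbin} repairs it with a normalization taken from the fitted model. At the same time, Box and Pierce \cite{BP} saw that the normal equations put linear constraints on the residual autocorrelations, which therefore behave like a projection of a standard Gaussian vector. For a serially correlated noise, the limit theory of the Durbin-Watson statistic $\wh D_n$ is due to Bercu and Pro\"ia \cite{BercuProia} at order one and to Pro\"ia \cite{Proia} at any order $p$. The latter work puts the \textit{h-test} in the form
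\begin{equation}
\label{Tn}
T_n=\frac{n\,(\wh D_n-2)^2}{4\,\wh\theta_{p,n}^{\,2}},
\end{equation}
which uses the residuals and only one other number, the last fitted coefficient. Correlation of higher order is treated in \cite{Proia2}, and Davis and Fernandes \cite{DF} remove the effect of estimation by sample splitting. In all these works, the trace left by the parameter in the residuals is a nuisance to be corrected.

\medskip

Formula \eqref{Tn} suggests the opposite question, which we have not met in the literature. Is the extra number needed, or do the residuals already determine the fitted coefficients, and with them the whole sample? We study it in the model of \cite{Proia}, where for $0\leq t\leq n$,
\begin{equation}
\label{Mod}
\left\{
\begin{array}{ccl}
X_t&=&\theta_1X_{t-1}+\dots+\theta_pX_{t-p}+\veps_t,\\[1ex]
\veps_t&=&\rho\,\veps_{t-1}+V_t,
\end{array}
\right.
\end{equation}
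and all sequences vanish at negative times. The innovations $V_0,V_1,\dots$ are independent and identically distributed, with mean zero, variance one and a finite fourth moment. The parameter $\theta$ belongs to the stability region $\Theta$. We let $\rho=\rho_n$ depend on $n$, with
\[
\sup_n|\rho_n|<1\qquad\text{and}\qquad\lim_{n\to\infty}\sqrt n\,\rho_n=c\in[-\infty,+\infty].
\]
This covers the null hypothesis, local alternatives and fixed alternatives. Let $\cI\in[1,+\infty]$ be the Fisher information for location of $V_0$. Draw $\theta$ from any continuous density with compact support in $\Theta$, and let $\Pi_n$ be the largest probability with which a function of the residuals can return $(X_0,\dots,X_n)$ exactly. We prove that
\begin{equation}
\label{Dicho}
\lim_{n\to\infty}\Pi_n=1\qquad\Longleftrightarrow\qquad|c|=\infty\quad\text{or}\quad\cI=\infty,
\end{equation}
and we compute the limit of $\Pi_n$ in all other cases. The role of $\cI$ recalls the theorem of Shepp \cite{Shepp} on distinguishing a sequence from its translates. The limit involves the Gaussian power series, whose zeros were described by Peres and Vir\'ag \cite{PV} for complex coefficients and by Matsumoto and Shirai \cite{MS} for real ones. On the real axis, this series also appears in tests of white noise against an ARMA$(1,1)$ process \cite{AP}.

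\medskip

Section 2 describes, for fixed $n$, all the samples having the same residuals. Section 3 gives explicit rules of recovery in the two favorable cases. Section 4 contains the limit of $\Pi_n$ and its consequences for estimation and for the \textit{h-test}, and Section 5 discusses the scope of the results. The proofs are gathered in Appendices A to D.

\begin{rem}
We write $\langle x,y\rangle$ and $|x|$ for the Euclidean product and norm, and $L$ for the lag operator on $\dR^{n+1}$, so that $Lx=(0,x_0,\dots,x_{n-1})$. As $L$ is nilpotent, $g(L)$ makes sense for any power series $g=\sum g_kz^k$. We set $[g,F]=\sum g_kF_k$ and $\|g\|^2=[g,g]$. The space $\cO$ of holomorphic functions on the unit disc $\dD$ with real coefficients carries the topology of locally uniform convergence. Constants $C$ may change from line to line.
\end{rem}

\begin{rem}
For $a\in\dR^p$ and $1\leq j\leq p$, let
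\[
A_a(z)=1-\sum_{i=1}^pa_iz^i,\qquad B_a(z)=z^p-\sum_{i=1}^pa_iz^{p-i},\qquad\varphi_{a,j}(z)=\frac{z^{j-1}}{A_a(z)}.
\]
Thus $a\in\Theta$ means that the zeros of $B_a$ lie in $\dD$. In that case, $b_a=B_a/A_a$ is a Blaschke product, $\cK_a$ denotes the real span of $\varphi_{a,1},\dots,\varphi_{a,p}$, and $\Delta_a=([\varphi_{a,i},\varphi_{a,j}])$ is the autocovariance matrix of order $p$ of the autoregression with parameter $a$. The orthogonal projection on $\cK_a$ extends to $F\in\cO$ by
\[
P_aF=\sum_{i,j=1}^p\varphi_{a,i}\,(\Delta_a^{-1})_{ij}\,[\varphi_{a,j},F].
\]
\end{rem}

\section{ON THE SAMPLES SHARING THE SAME RESIDUALS}

For $n\geq p$ and $x\in\dR^{n+1}$, let $\Phi(x)$ be the matrix with columns $Lx,\dots,L^px$, and let $S(x)=\Phi(x)^\top\Phi(x)$. This matrix is invertible if and only if $(x_0,\dots,x_{n-p})\neq0$. The least squares estimator and the residual vector are then
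\[
\wh\theta(x)=S(x)^{-1}\Phi(x)^\top x\qquad\text{and}\qquad\Psi(x)=A_{\wh\theta(x)}(L)\,x.
\]
We put $\wh\theta(x)=0$ if $S(x)$ is singular. For the sample $X$ given by \eqref{Mod}, we write $\tn=\wh\theta(X)$ and $\e=\Psi(X)$. Hence $\e_0=X_0$, as in \cite{Proia}. Since $X=A_{\tn}(L)^{-1}\e$, recovering $X$ and recovering $\tn$ are the same problem.

With $e\in\dR^{n+1}$, we associate its autocovariance polynomial
\[
R_e(z)=\sum_{k=1}^n\langle L^ke,e\rangle\,z^{k-1}.
\]
We say that $a\in\dR^p$ is a \textit{candidate} for a polynomial $F$ if $B_a$ divides $F$. Likewise, $a\in\Theta$ is a candidate for $F\in\cO$ if $F/B_a\in\cO$. In both cases, with $z_1,\dots,z_p$ the zeros of $B_a$, we set
\[
\Res(a,F)=\prod_{l=1}^p\big|(F/B_a)(z_l)\big|.
\]

\begin{thm}
\label{ThmFiber}
Assume that $(e_0,\dots,e_{n-p})\neq0$. The solutions of $\Psi(x)=e$ are exactly the vectors $x^a=A_a(L)^{-1}e$, where $a$ is a candidate for $R_e$. They satisfy $\wh\theta(x^a)=a$ and
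\begin{equation}
\label{Jac}
|\det D\Psi(x^a)|=\frac{\Res(a,R_e)}{\det S(x^a)}.
\end{equation}
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

\begin{rem}
The divisibility of $R_{\e}$ by $B_{\tn}$ is an exact form of the constraints of \cite{BP}. It also explains \eqref{Tn}. Up to end effects, $\wh D_n-2$ equals $-2R_{\e}(0)/|\e|^2$, while $B_{\tn}(0)=-\wh\theta_{p,n}$. So the \textnormal{h-test} is based on the constant term of the quotient $R_{\e}/B_{\tn}$.
\end{rem}

A regression with fixed design loses $p$ dimensions in passing to the residuals. An autoregression loses only a choice among finitely many samples, as soon as $R_e\neq0$. For $p=1$, the candidates are the real zeros of $R_e$ and $\Res(a,R_e)=|R_e'(a)|$. For instance, $e=(6,0,-1,6)$ gives $R_e(z)=6(2z-1)(3z+1)$. It is therefore the residual vector of exactly two samples, $(6,3,\frac12,\frac{25}4)$ and $(6,-2,-\frac13,\frac{55}9)$.

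\section{ON THE CASES OF EXACT RECOVERY}

In this section, $\theta\in\Theta$ is fixed. When the noise is correlated, the right candidate is the one whose zeros are closest to the origin.

\begin{thm}
\label{ThmCorr}
Assume that $\theta_p\neq0$ and $|c|=\infty$. Then, with probability tending to one, the zeros of $B_{\tn}$ are the $p$ zeros of $R_{\e}$ of smallest modulus, counted with multiplicity.
\end{thm}

\begin{rem}
For a fixed $\rho$, let $\theta^*$ be the limit of $\tn$ found in \cite{Proia}. The proof shows that, in probability,
\[
\frac{R_{\e}(z)}{|\e|^2}\longrightarrow\frac{-\theta_p\rho\,B_{\theta^*}(z)}{(1-\rho z)A_\theta(z)}.
\]
At $z=0$, this is the limit $\rho^*=\theta_p\rho\,\theta_p^*$ of \cite{Proia}. The expression on the right can also be read as a case of the formula of Khrushchev \cite{Khr} for orthogonal polynomials on the circle. If $\theta_p=0$, then $X$ is an autoregression of order $p$ with independent noise whatever $\rho$ is, which explains the assumption.
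\end{rem}

When $c$ is finite, false candidates remain inside $\Theta$. Let $G(z)=\sum_{k\geq0}\xi_kz^k$, where the $\xi_k$ are independent standard real Gaussian variables, and define
\begin{equation}
\label{DefF}
u=P_\theta(c+G),\qquad F=c+G-u,\qquad F_n=R_{\e}/\sqrt n.
\end{equation}

\begin{lem}
\label{LemLim}
Assume that $c$ is finite. Then $F_n$ converges in law to $F$ in $\cO$. The function $F$ is independent of $u$ and has the law of $b_\theta\,(G-c\,\theta_p)$. Moreover, if $\wt\theta_n\to\theta$ in probability, the candidate for $R_{\e}$ nearest to $\wt\theta_n$ is equal to $\tn$ with probability tending to one.
\end{lem}

The convergence is a functional version of that of \cite{BP}, and the Blaschke factor appears as in \cite{PV} and Lemma 4.2 of \cite{MS}. The last assertion shows that any consistent estimator built from the residuals, however slow, yields the sample exactly.

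The existence of such an estimator depends on the Fisher information
\[
\cI=\sup_\psi\frac{(\dE[\psi'(V_0)])^2}{\dE[\psi(V_0)^2]},
\]
where $\psi\in C^1_c(\dR)$ and the denominator is positive. By Section 4.4 of \cite{Huber}, $\cI$ is finite if and only if $V_0$ has an absolutely continuous density $f$ with $\int(f')^2/f<\infty$, and $\cI$ is then equal to this integral. Thus $\cI=1$ for the Gaussian law, $\cI=2$ for the Laplace law, and $\cI=\infty$ for uniform, centered exponential or discrete innovations.

Fix a sequence $(\psi_i)$ in $C_c^\infty(\dR)$ which is dense in $C_c^1(\dR)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $m_n$ be the largest $m\leq\log n$ such that $\psi_1,\dots,\psi_m$ and their first two derivatives are bounded by $\log n$. Following the idea of Cox \cite{Cox} for estimating a score function, let $\wh\chi_n$ be the combination $\chi=\sum_{i\leq m_n}\beta_i\psi_i$ which maximizes
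\begin{equation}
\label{Score}
\frac1{n+1}\sum_{t=0}^n\big(2\chi'(\e_t)-\chi(\e_t)^2\big)-\frac{|\beta|^2}{\log n}.
\end{equation}
With $\overline\chi$ the average of the $\chi(\e_t)$, put
\[
U_k(\chi)=\frac1{\sqrt n}\sum_{t=0}^n\big(\chi(\e_t)-\overline\chi\big)\,\e_{t-k}.
\]
As in Prony's method, let $\wt\theta_n$ solve the linear system
\begin{equation}
\label{Prony}
U_k(\wh\chi_n)=\sum_{j=1}^p\wt\theta_{j,n}\,U_{k-j}(\wh\chi_n),\qquad p+2\leq k\leq2p+1,
\end{equation}
with $\wt\theta_n=0$ if the system is singular. This construction uses neither $\rho$ nor the law of the innovations.

\begin{thm}
\label{ThmInf}
Assume that $\theta_p\neq0$, that $c$ is finite and that $\cI=\infty$. Then, with probability tending to one, $\tn$ is the candidate for $R_{\e}$ nearest to the solution $\wt\theta_n$ of \eqref{Prony}.
\end{thm}

\begin{proof}
The three results of this section are proved in Appendix B.
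\end{proof}

\section{ON THE OPTIMAL PROBABILITY OF RECOVERY}

By Lemma \ref{LemLim}, a rule which knows $\theta$ succeeds with probability tending to one. A negative result must therefore involve a set of parameters. From now on, $\theta$ is independent of the innovations and has a continuous density $q$ with compact support in $\Theta$. We define
\[
\Pi_n=\sup_\Gamma\dP\big(\Gamma(\e)=X\big),
\]
where the measurable map $\Gamma$ may depend on $q$, on $\rho_n$ and on the law of $V_0$. Theorems \ref{ThmCorr} and \ref{ThmInf} give the implication from right to left in \eqref{Dicho}, by dominated convergence.

Assume now that $c$ and $\cI$ are finite. Let $\wt G$ be a copy of $G$, with $\theta$, $G$ and $\wt G$ independent. We complete \eqref{DefF} with
\[
\lambda=\sqrt{\cI-1}\qquad\text{and}\qquad\wt F=\wt G-\lambda u.
\]
Each candidate $a$ for $F$ receives the weight
\begin{equation}
\label{Weight}
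w(a)=q(a)\,\frac{\sqrt{\det\Delta_a}}{\Res(a,F)}\,\exp\left(\frac{\|P_a(\lambda\wt F-c)\|^2}{2\,\cI}\right).
\end{equation}
Almost surely, these weights are finite, finitely many of them are nonzero, and $w(\theta)>0$. Let $\nu$ be the random probability measure on the candidates which is proportional to $w$.

\begin{thm}
\label{ThmMain}
Assume that $c$ and $\cI$ are finite, and let $\nu_n$ be the conditional law of $\tn$ given $\e$. Then $(F_n,\nu_n)$ converges in law to $(F,\nu)$, for the weak topology on measures, and
\begin{equation}
\label{LimPi}
\lim_{n\to\infty}\Pi_n=\Pi(q,c,\cI)=\dE\left[\frac{\max_aw(a)}{\sum_aw(a)}\right].
\end{equation}
\end{thm}

The next result completes \eqref{Dicho}. It also shows that Gaussian innovations hide the sample best.

\begin{thm}
\label{ThmProp}
The measure $\nu$ is the conditional law of $\theta$ given $(F,\wt F)$. The limit $\Pi(q,c,\cI)$ lies strictly between $0$ and $1$. It is nondecreasing in $\cI$, and it tends to $1$ when $\cI\to\infty$ or $|c|\to\infty$.
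\end{thm}

We can now answer the question raised by \eqref{Tn}.

\begin{cor}
\label{CorH}
Assume that $c$ is finite. Let $O$ be a nonempty open subset of $\Theta\cap\{\theta_p\neq0\}$ and let $\tau>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The Fisher information $\cI$ is infinite.
\item[(ii)] Some estimator depending only on $\e$ is consistent for every $\theta\in O$.
\item[(iii)] Some test depending only on $\e$ agrees with the test $\ind_{\{T_n>\tau\}}$ with probability tending to one, for every $\theta\in O$.
\end{enumerate}
\end{cor}

We end with the case $p=1$ and $c=0$. The false candidates are then distributed as the real zeros of $G$. By Kac's formula, see Corollary 2.3 of \cite{MS}, their mean number in $[-r,r]$ is $\pi^{-1}\log((1+r)/(1-r))$. If $q$ is supported in $[-r,r]$, Jensen's inequality gives
\[
\Pi(q,0,\cI)\geq\left(1+\frac1\pi\log\frac{1+r}{1-r}\right)^{-1},
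\]
which exceeds $1/2$ for $r=0.9$. If $\operatorname{artanh}\theta$ ranges over an interval of large length $\Lambda$, there are about $\Lambda/\pi$ candidates on average. The best rule does much better than a blind choice among them, and its rate changes at the Fisher information of the Laplace law.

\begin{thm}
\label{ThmOne}
Let $p=1$ and $\cI<\infty$. Let $q_0$ be a continuous density with compact support in $\dR$, and let $q$ be such that $\operatorname{artanh}\theta$ has density $q_\Lambda(t)=\Lambda^{-1}q_0(t/\Lambda)$. Then, as $\Lambda\to\infty$,
\[
\Pi(q,0,\cI)=\Lambda^{-1/\max(2,\,\cI)+o(1)}.
\]
\end{thm}

\begin{proof}
Theorems \ref{ThmMain} and \ref{ThmProp} and Corollary \ref{CorH} are proved in Appendix C, and Theorem \ref{ThmOne} in Appendix D.
\end{proof}

\section{CONCLUSION}

The residuals of an autoregression determine the sample up to a finite list. If the noise has a detectable serial correlation, or if its law is irregular, they also indicate the right item. Otherwise an ambiguity persists as $n$ grows, and the coefficient in \eqref{Tn} cannot be dispensed with. Exact recovery rests on the conventions of \cite{Proia}, in which the values before time zero vanish, there is no intercept, and all residuals are kept. We use the plain least squares estimator, without the regularizing matrix added there. Withholding some residuals can only lower $\Pi_n$, so the impossibility statements remain valid in that case. In Theorem \ref{ThmOne}, the sample size tends to infinity before $\Lambda$ does. We have not treated parameters approaching the boundary of $\Theta$ with $n$, nor noises with correlation of higher order.

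\app{A}{1}{ON THE ALGEBRA OF THE RESIDUAL MAP}

\sub{A.1. A divisibility lemma.}

\begin{lem}
\label{LemDiv}
Let $F$ be a real polynomial and $a\in\dR^p$, or let $F\in\cO$ and $a\in\Theta$. Then $a$ is a candidate for $F$ if and only if $[\varphi_{a,j},F]=0$ for $1\leq j\leq p$. In that case, the matrix $H$ of order $p$ with entries $H_{ij}=[z^{i+j-1}A_a^{-2},F]$ satisfies $|\det H|=\Res(a,F)$.
\end{lem}

\begin{proof}
Since $A_a(1/z)=z^{-p}B_a(z)$, integration on a circle centered at $0$ and surrounding the zeros of $B_a$ gives
\begin{equation}
\label{Contour}
[\varphi_{a,j},F]=\frac1{2\pi\mathrm i}\oint\frac{z^{p-j}F(z)}{B_a(z)}\,dz,\qquad
H_{ij}=\frac1{2\pi\mathrm i}\oint\frac{z^{2p-i-j}F(z)}{B_a(z)^2}\,dz.
\end{equation}
Write $F=B_aQ+T$, where $T$ is a polynomial of degree less than $p$. The integrals on the left are the coefficients of $z^{-p},\dots,z^{-1}$ in the expansion of $T/B_a$ at infinity. They all vanish if and only if $T=0$.

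Assume that $T=0$. If the zeros $z_l$ of $B_a$ are simple, the residue theorem gives $H=W\operatorname{diag}(Q(z_l)/B_a'(z_l))W^\top$ with $W_{il}=z_l^{p-i}$. As $(\det W)^2=\pm\prod B_a'(z_l)$, we get $\det H=\pm\prod Q(z_l)$. Multiple zeros are handled by continuity in $a$, with $Q$ fixed.
\end{proof}

Formula \eqref{Contour} also shows that $[\varphi_{a,j},F]$ is continuous on $\Theta\times\cO$. By the lemma, the orthogonal complement of $\cK_a$ among real series of finite norm consists of the multiples of $b_a$. It has the orthonormal basis $(z^kb_a)_{k\geq0}$.

\sub{A.2. Proof of Theorem \ref{ThmFiber}.}

The vectors $e$ and $x^a$ have their first nonzero entry at the same place, so $S(x^a)$ is invertible for all $a$. We have $\Psi(x)=e$ if and only if $x=x^a$ for some $a$ such that $\wh\theta(x^a)=a$. This last condition is the system of normal equations
\[
0=\langle L^jx^a,e\rangle=[\varphi_{a,j},R_e],\qquad1\leq j\leq p.
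\]
By Lemma \ref{LemDiv}, it means that $a$ is a candidate.

Now let $A=A_a(L)$, $\Phi=\Phi(x^a)$ and $S=S(x^a)$. At $x^a$, we have $D\Psi=A-\Phi\,D\wh\theta$. Since $\det A=1$, Sylvester's identity gives
\[
\det D\Psi=\det\big(I_p-D\wh\theta\,A^{-1}\Phi\big).
\]
Differentiating $\Phi(x)^\top\Psi(x)=0$ in a direction $y$, we find that
\[
S\,D\wh\theta\,y=\Phi(y)^\top e+\Phi^\top Ay.
\]
Take for $y$ the $i$-th column $L^iA^{-2}e$ of $A^{-1}\Phi$. The right-hand side becomes the $i$-th column of $H+S$, where $H$ is the matrix of Lemma \ref{LemDiv} for $F=R_e$. Hence $\det D\Psi=\det(-S^{-1}H)$, which proves \eqref{Jac}. \qed

\app{B}{2}{PROOFS OF THE EXACT RECOVERY RESULTS}

\sub{B.1. A preliminary estimate.}

Let $\cG$ be a class of series of the form $\{g:|g_k|\leq Cr^k\text{ for all }k\}$, with $r<1$. The variables $\zeta_{ij}=n^{-1}\langle L^iV,L^jV\rangle-\ind_{\{i=j\}}$ satisfy $\dE|\zeta_{ij}|\leq C(1+i+j)/\sqrt n$. For $i\neq j$ this follows from the orthogonality of the summands, and for $i=j$ from the fourth moment. Expanding both series, we get for all $k\geq0$
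\begin{equation}
\label{ULLN}
\dE\sup_{g,h\in\cG}\Big|\frac1n\langle L^kg(L)V,h(L)V\rangle-[z^kg,h]\Big|
\leq C\sum_{i,j\geq0}r^{i+j}\,\dE|\zeta_{i+k,j}|\leq\frac{C(1+k)}{\sqrt n}.
\end{equation}
Because of the supremum, \eqref{ULLN} applies to series which depend on the sample. It can also be summed against $s^k$ for any $s<1$, which gives bounds in $\cO$.

\sub{B.2. Proof of Theorem \ref{ThmCorr}.}

Put $\kappa=-\theta_p\rho$, $N=(1-\rho z)A_\theta$ and $N^\#=z^{p+1}N(1/z)=(z-\rho)B_\theta$. Then $|\kappa|<1$ and $X=N(L)^{-1}V$. The polynomial $(N+\kappa N^\#)/(1-\kappa^2)$ has constant term $1$ and degree at most $p$, so we may call it $A_{\theta^*}$. On the closed disc, $N$ does not vanish and $|N^\#|\leq|N|$. Thus $\theta^*\in\Theta$. Reversing coefficients gives $zB_{\theta^*}=(N^\#+\kappa N)/(1-\kappa^2)$, whence
\[
N=A_{\theta^*}-\kappa zB_{\theta^*}\qquad\text{and}\qquad g^*:=\frac{A_{\theta^*}}N=\frac1{1-\kappa zb_{\theta^*}}.
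\]
On the unit circle $|zb_{\theta^*}|=1$, so that
\[
(1-\kappa^2)\,|g^*|^2=1+2\operatorname{Re}\sum_{j\geq1}(\kappa zb_{\theta^*})^j.
\]
The Fourier coefficients of $|g^*|^2$ are the numbers $[z^kg^*,g^*]$. Consequently $\|g^*\|^2=(1-\kappa^2)^{-1}$ and
\[
R^*(z):=\sum_{k\geq1}[z^kg^*,g^*]\,z^{k-1}=\frac{\kappa\,B_{\theta^*}(z)}{(1-\kappa^2)N(z)}.
\]

By Lemma \ref{LemDiv}, $[z^j/N,g^*]=[\varphi_{\theta^*,j},R^*]=0$ for $1\leq j\leq p$. The series $z^j/N$ and $g^*$ stay in a fixed class $\cG$. The Gram matrix of the $z^j/N$ is uniformly positive definite, because $N$ is uniformly bounded on the circle. Hence \eqref{ULLN} gives
\[
\tn-\theta^*=S(X)^{-1}\Phi(X)^\top g^*(L)V=O_P(n^{-1/2}).
\]
As $\e=(A_{\tn}/N)(L)V$, a second use of \eqref{ULLN} yields $R_{\e}/n=R^*+O_P(n^{-1/2})$, uniformly on compact subsets of $\dD$.

It is enough to argue along subsequences on which $\rho_n$ converges. Since $\sqrt n\,|\kappa|\to\infty$, the function $R_{\e}/(n\kappa)$ converges in probability to the limit of $B_{\theta^*}/((1-\kappa^2)N)$. This limit has exactly $p$ zeros in $\dD$, all in some disc $|z|<r<1$. By Rouch\'e's theorem, with probability tending to one, $R_{\e}$ has exactly $p$ zeros in $|z|\leq r$. With probability tending to one, the $p$ zeros of its divisor $B_{\tn}$ also lie in this disc. The theorem follows. \qed

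\sub{B.3. Proof of Lemma \ref{LemLim}.}

Let $G_n=R_V/\sqrt n$ and $c_n=\sqrt n\rho_n$. The coefficients of $G_n$ have second moments at most $1$, so $(G_n)$ is tight in $\cO$. By the central limit theorem for finitely dependent sequences, $G_n$ converges in law to $G$. Since $\veps=V+\rho_nL\veps$, we deduce from \eqref{ULLN} that $S(X)/n\to\Delta_\theta$ in probability and that
\[
n^{-1/2}\langle L^jX,\veps\rangle=[\varphi_{\theta,j},c+G_n]+o_P(1).
\]
Therefore $\sqrt n(\tn-\theta)$ is tight and, in the finite-dimensional space $\cK_\theta$,
\begin{equation}
\label{Un}
u_n:=\sqrt n\sum_{j=1}^p(\wh\theta_{j,n}-\theta_j)\,\varphi_{\theta,j}=P_\theta(c+G_n)+o_P(1).
\end{equation}
From $A_{\tn}/A_\theta=1-zu_n/\sqrt n$, we obtain the exact relations
\begin{equation}
\label{Resid}
(1-\rho_nL)\,\e=V-\frac{Lu_n(L)V}{\sqrt n},\qquad\e=V+\frac{Ld_n(L)V}{\sqrt n},\qquad d_n=\frac{c_n-u_n}{1-\rho_nz}.
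\end{equation}
With probability as close to one as we wish, $d_n$ lies in a fixed class $\cG$. Expanding $\langle L^k\e,\e\rangle$ and applying \eqref{ULLN} to the three terms containing $d_n$, we find that
\[
F_n=G_n+d_n+o_P(1)=c+G_n-u_n+o_P(1)
\]
in $\cO$. Hence $(G_n,u_n,F_n)$ converges in law to $(G,u,F)$.

The covariance of $G$, and thus its law, is unchanged if $(z^k)$ is replaced by another real orthonormal basis. Take an orthonormal basis of $\cK_\theta$ followed by $(z^kb_\theta)$, and note that $1-P_\theta1=b_\theta(0)b_\theta=-\theta_pb_\theta$. This gives the law of $F$ and its independence from $u$. It also shows that $u$ is Gaussian on $\cK_\theta$, with mean $P_\theta c$ and identity covariance.

Almost surely, $F/B_\theta$ does not vanish at the zeros of $B_\theta$. Given $\eta>0$, we can thus find a union $D$ of small disjoint closed discs centered at these zeros on which $F/B_\theta$ does not vanish, with probability at least $1-\eta$. Having exactly $p$ zeros in $D$ and none on its boundary is an open condition in $\cO$. For large $n$, it holds for $F_n$ with probability at least $1-2\eta$. At most one candidate then has all its zeros in $D$. But $\tn$ and the candidate nearest to $\wt\theta_n$ both converge to $\theta$ in probability, so both have their zeros in $D$ with probability tending to one. \qed

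\sub{B.4. Proof of Theorem \ref{ThmInf}.}

We write $\wt O(\cdot)$ for $O_P(\cdot)$ up to a power of $\log n$. Let $\psi$ be the vector $(\psi_1,\dots,\psi_{m_n})^\top$ and set
\[
\gamma=\dE[\psi'(V_0)],\qquad\Sigma=\dE[\psi(V_0)\psi(V_0)^\top]+\frac{I_{m_n}}{\log n},\qquad\chi_n=\gamma^\top\Sigma^{-1}\psi.
\]
The function $\chi_n$ and its first two derivatives are bounded by a power of $\log n$. Moreover,
\[
\cI_n:=\dE[\chi_n'(V_0)]=\max_\beta\big(2\beta^\top\gamma-\beta^\top\Sigma\beta\big)\geq\dE[\chi_n(V_0)^2].
\]
As $\cI=\infty$, scaling shows that $\dE[2\chi'(V_0)-\chi(V_0)^2]$ is unbounded above on $C_c^1(\dR)$. By density it is unbounded on $(\psi_i)$, and so $\cI_n\to\infty$.

We first compare $\wh\chi_n$ with $\chi_n$. By \eqref{Resid} and \eqref{ULLN}, $|\e-V|=O_P(1)$. The empirical versions of $\gamma$ and $\Sigma$ in \eqref{Score} are therefore within $\wt O(n^{-1/2})$ of $\gamma$ and $\Sigma$. Both matrices have inverses of norm at most $\log n$, so the coefficients of $\wh\chi_n-\chi_n$ are $\wt O(n^{-1/2})$. By the Cauchy-Schwarz inequality, replacing $\e$ by $V$ in $U_k(\psi_i)$ changes it by $O_P(\log n)$, uniformly in $i\leq m_n$. After this replacement, its first absolute moment is $O(\log n)$. Hence $\sum_i|U_k(\psi_i)|=\wt O(1)$ and, for fixed $k\geq1$,
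\[
U_k(\wh\chi_n)=U_k(\chi_n)+\wt O(n^{-1/2}).
\]

We now expand $U_k(\chi_n)$. Let $\chi_n^\circ=\chi_n-\dE[\chi_n(V_0)]$. Replacing the empirical mean by the expectation costs $\wt O(n^{-1/2})$, because $\sum_t\e_{t-k}=O_P(\sqrt n)$. Replacing next $\e_{t-k}$ by $V_{t-k}$ costs
\[
\frac1{\sqrt n}\sum_t\big(\chi_n(\e_t)-\chi_n(V_t)\big)(\e_{t-k}-V_{t-k})
+\sum_{j\geq0}\frac{d_{n,j}}n\sum_t\chi_n^\circ(V_t)V_{t-k-1-j}.
\]
This is $\wt O(n^{-1/2})$, since the last inner sums have orthogonal terms. We then apply Taylor's formula to $\chi_n(\e_t)$ at $V_t$. The remainder contributes at most $n^{-1/2}\|\chi_n''\|_\infty|\e-V|^2\max_t|V_t|=\wt O(n^{-1/4})$. Thus
\[
U_k(\chi_n)=\frac1{\sqrt n}\sum_t\chi_n^\circ(V_t)V_{t-k}
+\sum_{j\geq0}\frac{d_{n,j}}n\sum_t\chi_n'(V_t)V_{t-1-j}V_{t-k}+\wt O(n^{-1/4}).
\]
The first term has second moment at most $\cI_n$. In the second one, the variables $(\chi_n'(V_t)-\cI_n)V_{t-1-j}V_{t-k}$ are square-integrable martingale differences. Together with the bound on $\zeta_{j+1,k}$, this shows that the second term is $\cI_nd_{n,k-1}+\wt O(n^{-1/2})$. Since $d_n=c-u_n+o_P(1)$, we conclude that
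\begin{equation}
\label{LimU}
U_k(\wh\chi_n)/\cI_n=-u_{n,k-1}+o_P(1),\qquad k\geq2.
\end{equation}

Every $g\in\cK_\theta$ satisfies $g_k=\sum_j\theta_jg_{k-j}$ for $k\geq p$. By \eqref{LimU}, $\wt\theta_n$ is therefore consistent provided that the matrix $(u_{p+i-j})_{1\leq i,j\leq p}$, formed with the coefficients of the limit $u$, is almost surely invertible. Its determinant is a polynomial function on $\cK_\theta$. As $\theta_p\neq0$, some $g\in\cK_\theta$ has $g_1=\dots=g_{p-1}=0$ and $g_p=1$, and the determinant equals $1$ at $g$. Since $u$ has a density on $\cK_\theta$, the determinant is almost surely nonzero. Lemma \ref{LemLim} ends the proof. \qed

\app{C}{3}{PROOFS OF THE OPTIMAL PROBABILITY RESULTS}

\sub{C.1. A uniform expansion of the likelihood.}

Assume that $\cI<\infty$, and let $\ell=-f'/f$ and $s=\sqrt f$. We recall that $s$ is absolutely continuous, with $\int(s')^2=\cI/4$, and that $\dE[\ell(V_0)]=0$ and $\dE[V_0\ell(V_0)]=1$. Put
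\[
Y_n(z)=\frac1{\sqrt n}\sum_{k\geq1}z^{k-1}\sum_{t=0}^n\ell(V_t)V_{t-k}.
\]
The variable $\ell(V_0)-V_0$ is orthogonal to $V_0$ and has variance $\lambda^2$. The argument used for $G_n$ thus shows that $(G_n,Y_n)$ converges in law to $(G,G+\lambda\wt G)$.

For a fixed direction, the next lemma is the classical local asymptotic normality, see \cite{Kreiss}. We need it in directions which depend on the sample. Uniformity comes from a random H\"older constant, in the manner of Jain and Marcus \cite{JM}.

\begin{lem}
\label{LemLAN}
Let $y$ range over a compact box of $\dR^d$. Let $g^y$ be deterministic series, possibly depending on $n$, such that $|g^y_k|\leq Cr^k$ and $|g_k^y-g_k^{y'}|\leq Cr^k|y-y'|$ for fixed $C$ and $r<1$. Then, with $\delta_t(y)=n^{-1/2}(Lg^y(L)V)_t$,
\[
\sup_y\left|\sum_{t=0}^n\log\frac{f(V_t+\delta_t(y))}{f(V_t)}+[g^y,Y_n]+\frac\cI2\|g^y\|^2\right|=o_P(1).
\]
\end{lem}

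\begin{proof}
Let $\dE_{t-1}$ be the expectation given $V_0,\dots,V_{t-1}$. The predictable variables $\alpha_t=Cn^{-1/2}\sum_kr^k|V_{t-1-k}|$ bound both $|\delta_t(y)|$ and its Lipschitz constant in $y$, and $n\alpha_t^2$ is bounded in $L^2$. The function
\[
\Omega(\alpha)=\sup_{|x|\leq\alpha}\|s'(\cdot+x)-s'\|_{L^2(\dR)}
\]
is bounded and tends to $0$ with $\alpha$. By the Cauchy-Schwarz inequality, $\sum_t\dE[\alpha_t^2\Omega(\alpha_t)]\to0$. Write
\begin{gather*}
\frac{s(V_t+\delta_t(y))}{s(V_t)}=1+\omega_t(y),\qquad\omega_t(y)=-\tfrac12\delta_t(y)\ell(V_t)+\eta_t(y),\\
\eta_t(y)=\int_0^{\delta_t(y)}\frac{s'(V_t+x)-s'(V_t)}{s(V_t)}\,dx.
\end{gather*}
By the Cauchy-Schwarz inequality again, $|\eta_t(y)|\leq\beta_t$ and $|\eta_t(y)-\eta_t(y')|\leq\beta_t|y-y'|^{1/2}$, where
\[
\beta_t^2=\frac{\alpha_t}{f(V_t)}\int_{-\alpha_t}^{\alpha_t}\big(s'(V_t+x)-s'(V_t)\big)^2dx.
\]
As $\dE_{t-1}[\beta_t^2]\leq2\alpha_t^2\Omega(\alpha_t)^2$, we have $\epsilon_n:=\sum_t\dE[\beta_t^2]\to0$.

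We claim that $\sum_t(\eta_t-\dE_{t-1}[\eta_t])=o_P(1)$ uniformly in $y$. Let $\overline\eta_t$ be equal to $\eta_t$ if $\beta_t\leq1$ and $\sum_{i\leq t}\dE_{i-1}[\beta_i^2]\leq1$, and to $0$ otherwise. With probability at least $1-2\epsilon_n$, no term is modified. On that event, the two sums of conditional expectations differ by at most $\sum_t\dE_{t-1}[\beta_t^2]=o_P(1)$. It thus suffices to treat $M(y)=\sum_t(\overline\eta_t(y)-\dE_{t-1}[\overline\eta_t(y)])$. For martingale differences $D_t$ and $m\geq2$, Rosenthal's inequality, Theorem 2.12 of \cite{HH}, reads
\[
\dE\Big|\sum_tD_t\Big|^m\leq C\,\dE\Big(\sum_t\dE_{t-1}[D_t^2]\Big)^{m/2}+C\sum_t\dE|D_t|^m.
\]
Thanks to the truncation, it gives
\[
\dE|M(y)|^m\leq C\epsilon_n\qquad\text{and}\qquad\dE|M(y)-M(y')|^m\leq C\epsilon_n|y-y'|^{m/2}.
\]
The process $M$ is continuous. For $m>2d$, Kolmogorov's criterion yields $\dE\sup_y|M(y)|^m\leq C\epsilon_n$, and the claim is proved.

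Next, $\|s(\cdot+\delta)-s-\delta s'\|_{L^2}\leq|\delta|\,\Omega(|\delta|)$, so that
\[
\dE_{t-1}[\eta_t]=-\tfrac12\|s(\cdot+\delta_t)-s\|_{L^2}^2=-\tfrac18\cI\delta_t^2+O\big(\alpha_t^2\Omega(\alpha_t)\big).
\]
Uniformly in $y$, we have $\sum_t\delta_t^2=\|g^y\|^2+o_P(1)$ by \eqref{ULLN}. In the same way, $\sum_t\delta_t^2\ell(V_t)^2=\cI\|g^y\|^2+o_P(1)$, by the $L^1$ ergodic theorem for each pair of lags and dominated summation. Moreover $\max_t\alpha_t|\ell(V_t)|=o_P(1)$, since the variables $n\alpha_t^2\ell(V_t)^2$ are uniformly integrable. Hence, uniformly in $y$, $\max_t|\omega_t|=o_P(1)$ and
\[
\sum_t\omega_t=-\tfrac12[g^y,Y_n]-\tfrac18\cI\|g^y\|^2+o_P(1),\qquad\sum_t\omega_t^2=\tfrac14\cI\|g^y\|^2+o_P(1).
\]
It remains to use $2\log(1+\omega)=2\omega-\omega^2+O(|\omega|^3)$.
\end{proof}

\sub{C.2. Proof of Theorem \ref{ThmMain}.}

We first check that the zeros of $F$ are almost surely simple. For almost every $\theta$, those of $B_\theta$ are. The critical values of $G-\xi_0$, together with its values at the zeros of $B_\theta$, form a countable set independent of $\xi_0$. Thus $G-c\,\theta_p$ has only simple zeros, none of them shared with $B_\theta$. By Lemma \ref{LemLim}, $\Res(a,F)>0$ for all candidates $a$. Only finitely many candidates lie in the support of $q$, and $\theta$ is one of them, so $\nu$ is well defined.

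\medskip\noindent\textit{The exact conditional law.} Given $\theta$, the density of $X$ is
\[
f_\theta(x)=\prod_{t=0}^nf\big(((1-\rho_nL)A_\theta(L)x)_t\big).
\]
For $0<K\leq\infty$, let
\[
m_K(x)=n^{-p/2}\int_{|v|\leq K}q\big(\wh\theta(x)-v/\sqrt n\big)\,f_{\wh\theta(x)-v/\sqrt n}(x)\,dv.
\]
Then $m_\infty$ is the density of $X$, we have $m_K\leq m_\infty$, and
\[
\int(m_\infty-m_K)=\dP\big(\sqrt n\,|\tn-\theta|>K\big)=:\epsilon_{n,K},\qquad\lim_{K\to\infty}\limsup_{n\to\infty}\epsilon_{n,K}=0.
\]
The Jacobian of $\Psi$ is a rational function. For large $n$ it is not identically zero, by \eqref{Jac} and because $\Res(\tn,F_n)$ converges in law to $\Res(\theta,F)>0$. It is therefore nonzero almost everywhere. For a candidate $a$ for $R_e$, put
\[
\mu_K(a,e)=\frac{m_K(x^a)\det S(x^a)}{\Res(a,R_e)}.
\]
By Theorem \ref{ThmFiber} and the change of variables formula, for any measurable $\chi\geq0$,
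\[
\int\chi\big(\wh\theta(x),\Psi(x)\big)\,m_K(x)\,dx=\int\sum_a\chi(a,e)\,\mu_K(a,e)\,de.
\]
Thus $\nu_n$ is proportional to $\mu_\infty(\cdot,\e)$. The best rule selects its largest atom, so that
\begin{equation}
\label{Bayes}
\Pi_n=\dE\big[\max_a\nu_n(\{a\})\big].
\end{equation}
Let $\nu_{n,K}$ be the probability measure proportional to $\mu_K(\cdot,\e)$, chosen arbitrarily if all these weights vanish. Its total variation distance to $\nu_n$ is at most $1-\sum_a\mu_K(a,\e)/\sum_a\mu_\infty(a,\e)$. Hence
\begin{equation}
\label{TV}
\dE\big[d_{\mathrm{TV}}(\nu_n,\nu_{n,K})\big]\leq\epsilon_{n,K}.
\end{equation}

\medskip\noindent\textit{The limit of the truncated weights.} Fix $K<\infty$, and condition on a value of $\theta$ such that $q(\theta)>0$ and $B_\theta$ has simple zeros. Let $\Theta_r$ be the compact set of all $a$ such that the zeros of $B_a$ have modulus at most $r$. Choose $r<1$ such that $\Theta_r$ contains a neighborhood of the support of $q$, and such that $F$ almost surely has no zero of modulus $r$. The last condition excludes only countably many $r$. For large $n$, $\mu_K(a,\e)=0$ outside $\Theta_r$.

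Let $h=h_{a,v}=\sum_jv_j\varphi_{a,j}$, so that $A_{a-v/\sqrt n}/A_a=1+zh/\sqrt n$. By \eqref{Resid}, the innovations of $x^a=A_a(L)^{-1}\e$ under the parameter $a-v/\sqrt n$ are
\[
\Big(1+\frac{Lh(L)}{\sqrt n}\Big)\Big(1-\frac{Lu_n(L)}{\sqrt n}\Big)V=V+\frac{Lg(L)V}{\sqrt n},\qquad g=h-u_n-\frac{z\,h\,u_n}{\sqrt n}.
\]
The series $g$ is a deterministic function of $y=(a,v,\sqrt n(\tn-\theta))$. The last component of $y$ is tight, and $\Theta_r$ is covered by finitely many boxes contained in $\Theta$. So Lemma \ref{LemLAN} applies. Since $[h,F_n]=0$ when $a$ is a candidate, we get
\[
\log f_{a-v/\sqrt n}(x^a)=C_n-[h,Z_n]-\frac\cI2\|h\|^2+o_P(1),\qquad Z_n=Y_n-\cI u_n-F_n,
\]
uniformly over $|v|\leq K$ and the candidates in $\Theta_r$. Here $C_n$ is random but depends on neither $a$ nor $v$. Jointly with $F_n$, the function $Z_n$ converges in law to
\[
Z=G+\lambda\wt G-\cI u-(c+G-u)=\lambda\wt F-c.
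\]
By \eqref{ULLN}, $S(x^a)/n=\Delta_a+o_P(1)$ uniformly on $\Theta_r$. Up to a positive factor common to all candidates, $\mu_K(a,\e)$ is therefore equal to
\begin{equation}
\label{Trunc}
\frac{\det\Delta_a}{\Res(a,F_n)}\left(q(a)\int_{|v|\leq K}\exp\Big(-[h_{a,v},Z_n]-\frac\cI2v^\top\Delta_av\Big)dv+o_P(1)\right),
\end{equation}
with an error uniform in $a$.

By Skorokhod's theorem, we may assume that $(F_n,Z_n)$ and the supremum of this error converge almost surely. The zeros of $F$ in $|z|<r$ are simple. By Hurwitz's theorem they are, for large $n$, in bijection with those of $F_n$ in $|z|\leq r$, which converge to them. This bijection commutes with conjugation. Hence the candidates in $\Theta_r$ for $F_n$ and for $F$ are also in bijection, and the candidates converge together with their weights \eqref{Trunc}. The limiting weight of $\theta$ is positive. Thus $F_n$, $\nu_{n,K}$ and the mass of its largest atom converge jointly in law to $F$, a measure $\nu^K$ and the mass of its largest atom. The same holds after integration in $\theta$.

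\medskip\noindent\textit{Removal of the truncation.} With $Z$ in place of $Z_n$, the integral in \eqref{Trunc} increases, as $K\to\infty$, to
\[
(2\pi/\cI)^{p/2}(\det\Delta_a)^{-1/2}\exp\big(\|P_aZ\|^2/(2\cI)\big).
\]
Comparing with \eqref{Weight}, we see that $\nu^K\to\nu$ in total variation, almost surely. The mass of the largest atom is $1$-Lipschitz for this distance. The theorem now follows from \eqref{Bayes} and \eqref{TV}. \qed

\sub{C.3. Proof of Theorem \ref{ThmProp}.}

Start with Gaussian innovations, for which $\lambda=0$ and $\nu$ is a function of $F$. For bounded continuous $\chi$, we can pass to the limit in
\[
\dE[\chi(\tn,F_n)]=\dE\int\chi(a,F_n)\,\nu_n(da).
\]
Hence the weights \eqref{Weight} with $\cI=1$ give the conditional law of $\theta$ given $F$.

For general $\cI$, the law of $(\theta,F)$ is the same. Given $(\theta,F)$, the component $P_\theta\wt F$ is Gaussian on $\cK_\theta$, with mean $-\lambda P_\theta c$ and covariance $\cI$ times the identity. It is independent of $\wt F-P_\theta\wt F=\wt G-P_\theta\wt G$. The conditional density of $\wt F$ with respect to the law of $\wt G$ is thus
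\begin{multline}
\label{Dens}
\cI^{-p/2}\exp\Big(\frac{\|P_\theta\wt F\|^2}2-\frac{\|P_\theta(\wt F+\lambda c)\|^2}{2\cI}\Big)\\
=\cI^{-p/2}\exp\Big(\frac{\|P_\theta(\lambda\wt F-c)\|^2}{2\cI}-\frac{\|P_\theta c\|^2}2\Big).
\end{multline}
Up to a constant, this is the ratio of the weights \eqref{Weight} for $\cI$ and for $1$. Bayes' formula gives the first assertion. In particular, $\Pi(q,c,\cI)$ is the best probability of guessing $\theta$ from $(F,\wt F)$, with or without randomization.

For $0\leq s\leq1$, adding an independent copy of $\sqrt{1-s^2}\,G$ to $s\wt F$ turns $\lambda$ into $s\lambda$. This proves the monotonicity. As $\lambda\to\infty$, the triple $(\theta,u,F)$ stays fixed and $-\wt F/\lambda\to u$. The linear system of B.4 then gives an estimator converging to $\theta$, whose nearest candidate is eventually $\theta$. As $|c|\to\infty$, $F/c\to-\theta_pb_\theta$, so the $p$ smallest zeros of $F$ are eventually those of $B_\theta$. In both cases $\Pi\to1$.

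Clearly $\Pi>0$. To see that $\Pi<1$, note that $G-c\,\theta_p$ has full support in $\cO$. Indeed, any finite set of its coefficients has a positive density and is independent of the tail of the series, which is small on a given compact set with positive probability. Given $\theta$, choose $a$ with $q(a)>0$ such that $B_a$ has simple zeros, none shared with $B_\theta$. For any real $s\neq0$, the function $F/b_\theta$ falls in any given neighborhood of $sB_a$ with positive probability. If the neighborhood is small, Hurwitz's theorem provides a candidate close to $a$. The measure $\nu$ then charges both this candidate and $\theta$. \qed

\sub{C.4. Proof of Corollary \ref{CorH}.}

If $\cI=\infty$, Theorem \ref{ThmInf} recovers $\tn$, and hence $T_n$. This gives (ii) and (iii).

Assume that $\cI<\infty$ and take $q$ supported in $O$. By Lemma \ref{LemLim}, (ii) would imply that $\Pi_n\to1$, which Theorems \ref{ThmMain} and \ref{ThmProp} exclude. For (iii), we have
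\[
\wh D_n=\frac1{|\e|^2}\sum_{t=1}^n(\e_t-\e_{t-1})^2=2-\frac{2R_{\e}(0)+\e_0^{\,2}+\e_n^{\,2}}{|\e|^2}.
\]
Hence $T_n=F_n(0)^2/\wh\theta_{p,n}^{\,2}+o_P(1)$, and the limit law is continuous. We may therefore replace $\{T_n>\tau\}$ by $\{F_n(0)^2>\tau\wh\theta_{p,n}^{\,2}\}$. Any decision based on $\e$ differs from the indicator of this event with probability at least
\[
\dE\Big[\min\Big(\nu_n\{a:\tau a_p^2<F_n(0)^2\},\ \nu_n\{a:\tau a_p^2>F_n(0)^2\}\Big)\Big].
\]
The integrand is lower semicontinuous in $(F_n,\nu_n)$. By Theorem \ref{ThmMain}, the lower limit is at least the same expectation for $(F,\nu)$. In the last paragraph of C.3, choose $a$ with $0<|a_p|\neq|\theta_p|$. Choose then $s$ such that $s^2\theta_p^2a_p^2$ lies strictly between $\tau\theta_p^2$ and $\tau a_p^2$. On the event considered there, $F(0)^2$ is close to $s^2\theta_p^2a_p^2$, so $\nu$ charges both sets. The expectation is positive and (iii) fails. \qed

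\app{D}{4}{THE FIRST-ORDER PROCESS WITH A WIDE PRIOR}

\medskip

We prove Theorem \ref{ThmOne}. Let $m=\max(1,\lambda^2)$ and $\gamma=\lambda^2/\cI$. Then $m+1=\max(2,\cI)$ and $1+1/m=\min(2,1/\gamma)$. For $a=\tanh t$, put
\[
g(t)=\sqrt{1-a^2}\,F(a),\qquad\wt g(t)=\sqrt{1-a^2}\,\wt F(a),\qquad\omega(t)=\frac{\exp(\gamma\,\wt g(t)^2/2)}{|g'(t)|}.
\]
The candidates correspond to the zeros of $g$. We have $\Delta_a=(1-a^2)^{-1}$, $q(a)=q_\Lambda(t)/(1-a^2)$ and $\|P_a\wt F\|^2=\wt g(t)^2$. At a zero, $g'(t)=(1-a^2)^{3/2}F'(a)$. Hence \eqref{Weight} becomes $w=q_\Lambda(t)\,\omega(t)$. Let $W$ be the sum of the weights.

Let $\dP_0$ be the law obtained by replacing $(F,\wt F)$ by $(G,\wt G)$. Under $\dP_0$, the processes $g$ and $\wt g$ are independent, centered and Gaussian with covariance $1/\cosh(t-s)$, and $(g,g',\wt g)(t)$ is a standard Gaussian vector. Write $\theta=\tanh t_0$. By \eqref{DefF} and \eqref{Dens}, the law of $(g,\wt g)$ given $t_0$ is $\dP_0(\,\cdot\mid g(t_0)=0)$ multiplied by the density $\cI^{-1/2}\exp(\gamma\,\wt g(t_0)^2/2)$. In particular, $\omega(t_0)$ is distributed as $\exp(\lambda^2\xi_0^2/2)/|\xi_1|$. With $M=\Lambda^{m/(m+1)}$, this gives
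\begin{equation}
\label{Tail}
\dP(\omega(t_0)>M)=M^{-1/m+o(1)}=\Lambda^{-1/(m+1)+o(1)}.
\end{equation}
Indeed, the moments of positive order less than $1/m$ are finite, which yields the upper bound. The tail of one of the two factors yields the lower bound.

We use the weighted Kac-Rice formula, Theorem 6.4 of \cite{AW}. For a smooth Gaussian process $g$ with almost surely simple zeros, such that $g(t)$ has a density $p_t$, it states that
\[
\dE\sum_{g(t)=0}\chi(t)=\int\dE\big[\chi(t)\,|g'(t)|\ \big|\ g(t)=0\big]\,p_t(0)\,dt.
\]
Here $\chi(t)\geq0$ may depend on the paths of $g$ and of a jointly Gaussian process. Both sides are measures in $\chi$, so the identity extends from continuous to measurable weights.

\medskip\noindent\textit{Upper bound.} Applied under $\dP_0$, the formula gives
\[
\dE[\chi(g,\wt g)]=\sqrt{2\pi/\cI}\ \dE_0[W\chi(g,\wt g)]
\]
for any $\chi\geq0$. Therefore $\dE[1/W]\leq\sqrt{2\pi}$. We separate the candidates according to whether $\omega>M$ or not. As $\nu$ is the conditional law of $\theta$,
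\[
\Pi\leq\dP(\omega(t_0)>M)+M\,\|q_\Lambda\|_\infty\,\dE[1/W]\leq\Lambda^{-1/(m+1)+o(1)}.
\]

\medskip\noindent\textit{Lower bound.} Consider the rule which picks uniformly among the zeros of $g$ in the support of $q_\Lambda$ that satisfy $\omega>M$. By Theorem \ref{ThmProp}, its probability of success is at most $\Pi$. Fix $\eta>0$. Let $E$ be the event that $\omega(t_0)>M$ and $|g'(t_0)|+|\wt g(t_0)|\leq\log\Lambda$. The second condition fails with probability $O(\Lambda^{-1})$, so $\dP(E)$ is also given by \eqref{Tail}.

Condition on $t_0$ and on values of $g'(t_0)$ and $\wt g(t_0)$ for which $E$ holds. For $|t-t_0|\geq\log\Lambda$, the covariances under $\dP_0$ between $(g,g',\wt g)(t)$ and $(g,g',\wt g)(t_0)$ are $O(\Lambda^{-1})$. The conditional law of $(g,g',\wt g)(t)$ is thus Gaussian with mean $o(1)$ and covariance $I_3+o(1)$, uniformly. Let $0<s<\min(2,1/\gamma)$. By the Kac-Rice formula and the inequality $\ind_{\{\omega>M\}}\leq(\omega/M)^s$, the conditional mean number of eligible zeros at such $t$ is at most
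\[
C\Lambda M^{-s}\iint|y|^{1-s}\exp\Big(\frac{s\gamma x^2}2-(1-o(1))\frac{x^2+y^2}2\Big)\,dx\,dy\leq C_s\Lambda M^{-s}.
\]
For $s$ close enough to $1+1/m$, this is $o(\Lambda^\eta)$. By Markov's inequality, for large $\Lambda$, there are at most $\Lambda^\eta$ such zeros with conditional probability at least $1/2$.

It remains to count the zeros with $|t-t_0|<\log\Lambda$. By Lemma \ref{LemLim}, given $t_0$ alone, the zeros other than $t_0$ are distributed as those of the stationary process. By Jensen's formula, the number of zeros of $G$ in $|z|\leq1/2$ is at most $C\log(\max_{|z|=3/4}|G(z)|/|\xi_0|)$, which has moments of all orders. By stationarity and Markov's inequality, the number of zeros within $\log\Lambda$ of $t_0$ exceeds $\Lambda^\eta$ with probability $O(\Lambda^{-1})$. Altogether,
\[
\Pi\geq\frac{\dP(E)/2-O(\Lambda^{-1})}{2\Lambda^\eta}=\Lambda^{-1/(m+1)-\eta+o(1)}.
\]
As $\eta$ is arbitrary, the proof is complete. \qed

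\end{document}
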